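# A Time-Reversal Framework for Sample-Optimal Learning of Slowly Mixing Gibbs Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based models are commonly learned by fitting the local moves of a Markov chain, and then running the fitted chain from the training data. Existing analyses of this approach multiply the estimation error by the length of the run, so slow mixing appears to require more data. Whether efficient learners must pay this price has remained open. In this work, we determine the price for exponential families on finite spaces. Suppose the family has $d$ parameters, and the Gibbs chain of the data distribution equilibrates within $m$ modes after $k$ steps. We give a polynomial-time learner that reaches total variation error $\varepsilon$ from

$$\widetilde O\Big(\frac{d+m}{\varepsilon^2}+\frac{dk}{\varepsilon}\Big)$$

samples, with no condition number and only logarithmic dependence on the size of the parameters. Up to logarithmic factors, every term is necessary for black-box learners that make polynomially many queries. If the mixing condition holds throughout the parameter set, the same learner avoids the second term. For multimodal Ising models, our bound improves the known dependence on the accuracy from $\varepsilon^{-4}$ to $\widetilde O(\varepsilon^{-2})$.

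## 1 Introduction

**Energy-Based Models.** An exponential family $p_\theta(x)\propto\nu(x)e^{\langle\theta,\phi(x)\rangle}$ with $d$ parameters can be learned to total variation error $\varepsilon$ from about $d/\varepsilon^2$ samples. The estimators that achieve this rely on normalising constants or on global samplers, which are often unavailable. The standard alternatives are pseudolikelihood (Besag, 1975) and score matching (Hyvärinen, 2005), which fit only the local moves of a Markov chain.

**The Cost of Local Fitting.** Koehler et al. (2023) showed that the statistical efficiency of such estimators is governed by the isoperimetry of the data distribution, and that score matching can be far worse than maximum likelihood when there is a bottleneck. Qin and Risteski (2024) extended this connection to general Markov processes. In these results, the mixing time enters the sample complexity as a multiplicative factor.

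**Data-Based Initialisation.** Starting the chain at the training data removes the need to cross the worst bottlenecks. Koehler et al. (2024) proved that, for a chain with $m$ slow eigenvalues, $\widetilde O(m/\varepsilon^2)$ starting points suffice. The chain must still be learned, however. Their perturbation bound charges $\sqrt{k\eta}$ for running $k$ steps with a one-step Kullback–Leibler error $\eta$. Even at the parametric rate $\eta\approx d/n$, this requires $n\gtrsim dk/\varepsilon^2$. Their end-to-end guarantee for Ising models scales as $\varepsilon^{-4}$.

These works leave a basic question open. *How many samples does an efficient learner need, if we only know that the chain of the data distribution equilibrates within $m$ modes after $k$ steps?*

**Contributions.** We answer this question up to logarithmic factors in the black-box model.

- We train the model to make $k$-step transitions from the data look reversible. A smoothed centre-of-gravity method reduces the irreversibility to $\widetilde O(d/n)$, for every $k$ and regardless of conditioning (Theorem 3.3).
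- We deduce that $\widetilde O((d+m)/\varepsilon^2+dk/\varepsilon)$ samples suffice, so the leading term in $\varepsilon$ is free of the mixing time. The second term disappears when the mixing condition holds for all parameters (Theorem 3.4).
- We prove a matching lower bound for learners that make polynomially many local queries (Theorem 3.5). The term $dk/\varepsilon$ is computational in origin, since a learner with unlimited queries avoids it.

## 2 Background: Learning to Sample with a Gibbs Chain

Let $\mathcal X$ be a finite set, with base weights $\nu>0$ and features $\phi:\mathcal X\to\mathbb R^d$. Let $\Theta\subset\mathbb R^d$ be compact and convex with non-empty interior. We set $p_\theta(x)\propto\nu(x)e^{\langle\theta,\phi(x)\rangle}$, and let $B\ge1$ satisfy

$$|\langle\theta-\theta',\phi(x)-\phi(y)\rangle|\le B\qquad\text{for all }\theta,\theta'\in\Theta,\ x,y\in\mathcal X.$$

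The data $X_1,\dots,X_n$ are independent draws from $p_*=p_{\theta^*}$, where $\theta^*\in\Theta$. We make no assumption on the Fisher information, and $\theta^*$ need not be identifiable.

**Gibbs Chains.** Fix a channel $\kappa(u\mid x)$ into a finite set, which does not depend on $\theta$. One step of the chain draws $u$ and then resamples the state given $u$:

$$P_\theta(x,y)=\sum_u\kappa(u\mid x)\,p_\theta(y\mid u),\qquad p_\theta(y\mid u)\propto p_\theta(y)\kappa(u\mid y).\tag{1}$$

Glauber dynamics is the case where $u$ hides one random coordinate. Block dynamics and Barker's chain on a graph also have this form. The chain is reversible with respect to $p_\theta$. Its eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$ are non-negative, because

$$\langle f,P_\theta f\rangle_{p_\theta}=\sum_u p_\theta(u)\,\mathbb E_\theta[f\mid u]^2.\tag{2}$$

We write $P_*=P_{\theta^*}$.

**Counting Modes.** We say that $P_\theta$ has *at most $m$ modes at time $k$* if

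$$\operatorname{tr}P_\theta^{2k}=\sum_j\lambda_j^{2k}\le m.$$

The trace equals $1+\mathbb E_{X\sim p_\theta}\chi^2(P_\theta^k(X,\cdot)\,\|\,p_\theta)$, so $m=2$ corresponds to mixing from a typical start. For larger $m$ the mixing time may be infinite. The higher-order spectral gap of Koehler et al. (2024) is a sufficient condition:

$$\lambda_{m+1}\le1-\gamma\quad\text{and}\quad k\ge\frac{\log|\mathcal X|}{2\gamma}\quad\Longrightarrow\quad\operatorname{tr}P_\theta^{2k}\le m+1.\tag{3}$$

**Local Learners.** A learner receives $\Theta$ and the data, and accesses the model through queries. A query at $x$ returns $\phi(x)$ and the rows $P_\theta(x,\cdot)$ for all $\theta\in\Theta$. After training, the learner provides a randomised generator, which may make further queries. We write $\hat p$ for the law of a generated state conditional on the training run, and aim for $\mathbb E\,\mathrm{TV}(\hat p,p_*)\le\varepsilon$.

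The learner is *local* if it only queries or outputs states that appeared in the data or in an earlier answer. This holds automatically, up to negligible probability, when states are labelled by long random strings. Returning whole rows strengthens our lower bound. Our algorithm only evaluates features and simulates steps of the chain.

## 3 A Time-Reversal Framework for Learning to Sample

### 3.1 Irreversibility as a Training Target

Draw $X\sim p_*$ and $Y\sim P_\theta^k(X,\cdot)$. The pair has law $F_\theta(x,y)=p_*(x)P_\theta^k(x,y)$, which is symmetric when $\theta=\theta^*$. We measure its asymmetry by the squared Hellinger distance to its time reversal,

$$\Delta_k(\theta)=1-\sum_{x,y}\sqrt{F_\theta(x,y)F_\theta(y,x)}.$$

This quantity has an expression that involves no normalising constants.

**Proposition 3.1 (Time-reversal identity).** *For every $\theta\in\Theta$ and $k\ge1$,*

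$$\mathbb E\exp\Big(-\tfrac12\langle\theta^*-\theta,\ \phi(X)-\phi(Y)\rangle\Big)=1-\Delta_k(\theta).$$

*Moreover, $\Delta_1(\theta)\le\Delta_k(\theta)$.*

All proofs are in Appendix C. Whenever $\Delta_k(\theta)>0$, the vector $\phi(X)-\phi(Y)$ therefore gives a noisy cutting plane through $\theta$ that favours the side containing $\theta^*$.

### 3.2 Idealised Dynamics

We apply these cuts softly, by reweighting a measure on $\Theta$ with the log-concave function

$$h(z)=\Big(\frac{2}{1+e^{-z}}\Big)^{1/5}.$$

Let $\rho_1$ be uniform on $\Theta$. In round $t$ we take $\theta_t$ to be the mean of $\rho_t$, draw $Y_t\sim P_{\theta_t}^k(X_t,\cdot)$, and set

$$z_t(\theta)=\tfrac12\langle\theta-\theta_t,\ \phi(X_t)-\phi(Y_t)\rangle,\qquad\rho_{t+1}(\mathrm d\theta)\propto h(z_t(\theta))\,\rho_t(\mathrm d\theta).\tag{4}$$

The next lemma shows that a soft cut through the mean cannot increase the total weight, whatever its scale. This is why no condition number appears.

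**Lemma 3.2 (Smoothed Grünbaum inequality).** *If the real random variable $Z$ has a log-concave density, then*

$$\mathbb E\,h(Z)\le1+\frac{2|\mathbb EZ|}{\sqrt{\operatorname{Var}Z}}.$$

The lemma also allows an approximate mean. Writing $\bar\theta_t$ and $\Sigma_t$ for the mean and covariance of $\rho_t$, we only require

$$\theta_t\in\Theta,\qquad\|\Sigma_t^{-1/2}(\theta_t-\bar\theta_t)\|_2\le1/n.\tag{5}$$

**Theorem 3.3 (Cumulative irreversibility).** *Suppose that each $\theta_t$ is chosen before $X_t$ is read and satisfies (5). Then, for every $k\ge1$,*

$$\mathbb E\sum_{t=1}^n\Delta_k(\theta_t)\le R_n:=10d\log(1+nB/d)+d+20.$$

### 3.3 Method

> **Algorithm 1: Learning to Sample by Time Reversal**
>
> **Input:** Data $X_1,\dots,X_n$, parameter set $\Theta$, run length $k$.
>
> **Initialisation:** Let $\rho_1$ be uniform on $\Theta$.
>
> **For** $t=1,\dots,n$:
> - **Parameter update:** Compute an approximate mean $\theta_t$ of $\rho_t$ satisfying (5).
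> - **Chain update:** Run $P_{\theta_t}$ for $k$ steps from $X_t$ to obtain $Y_t$.
> - **Weight update:** Form $\rho_{t+1}$ by (4).
>
> **Return:** The generator that picks $t$ uniformly and runs $P_{\theta_t}$ afresh for $k$ steps from $X_t$.

The generated law is $\hat p=\frac1n\sum_tP_{\theta_t}^k(X_t,\cdot)$. Training and one draw together use at most $(n+1)(k+1)$ queries. Each $\rho_t$ is an explicit log-concave measure, so its mean can be approximated in polynomial time without further queries (Appendix B).

**Theorem 3.4 (Upper bound).** *Algorithm 1 has the following guarantees.*

*(a) If $\operatorname{tr}P_*^{2k}\le m$, then*

$$\mathbb E\,\mathrm{TV}(\hat p,p_*)\le\sqrt{\frac{2R_n}{n}}+2\sqrt{\frac mn}+\frac{16kR_n}{n}.$$

*(b) If $\operatorname{tr}P_\theta^{2k}\le m$ for every $\theta\in\Theta$, then*

$$\mathbb E\,\mathrm{TV}(\hat p,p_*)\le\sqrt{\frac{2R_n}{n}}+\frac12\sqrt{\frac mn}.$$

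With $\Lambda=\log(2Bk/\varepsilon)$, error $\varepsilon$ is therefore reached in case (a) with

$$n=O\Big(\frac{d\Lambda+m}{\varepsilon^2}+\frac{dk\Lambda}{\varepsilon}\Big).\tag{6}$$

In case (b) the first term alone suffices.

**Why the Run Length Leaves the Leading Term.** A perturbation argument asks the learned chain to be $\varepsilon$-close to the true chain over $k$ steps. We need two weaker properties. First, the learned chain should nearly preserve $p_*$. This costs $\sqrt{\Delta_k}$, which Theorem 3.3 controls independently of $k$. Second, it should spread each data point over its mode. For this it suffices that its transition probabilities are at most *four times* the true ones. The mass on which this fails is of order $k\Delta_1$, with no square root.

### 3.4 Optimality

**Theorem 3.5 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$ and $k,q\ge1$ be integers, let $\varepsilon\le c$, and suppose $d\ge\ell:=\lceil\log_2(2qdk/\varepsilon)\rceil$. Consider a local learner that uses $n$ samples, and at most $q$ queries for training and one draw combined. Suppose it achieves $\mathbb E\,\mathrm{TV}(\hat p,p_*)\le\varepsilon$ on every $d$-parameter instance with $B\le\ell^2$ and $\operatorname{tr}P_*^{2k}\le m$. Then*

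$$n\ge c\Big(\frac{d+m}{\varepsilon^2}+\frac{dk}{\ell^4\varepsilon}\Big).$$

For polynomial $q$, this matches (6) up to logarithmic factors in all four parameters. The instances behind the last term have spectral gap at least $\ell/k$, so that term is needed even without multimodality. In these instances, mass $4\varepsilon$ lies behind narrow passages. The true parameter guides the chain through them, but the data reveal the route only rarely.

**The Price is Computational.** A learner with unlimited queries can explore the connected component of each data point. It can then simulate the Gibbs chain in which $u$ is the label of the component. The components do not depend on $\theta$, and there are at most $m$ of them. Theorem 3.4(b), applied to one step of that chain, shows that $\widetilde O((d+m)/\varepsilon^2)$ samples then suffice.

## 4 Examples

### 4.1 Ising Models

Consider Ising models on $\{\pm1\}^N$ whose couplings and fields lie in $[-\beta,\beta]$, with $\beta\ge1$. Here $d=N(N+1)/2$ and we may take $B=4\beta d$. Using $k=\lceil N/\gamma\rceil$ in (3) and (6) gives the following.

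**Corollary 4.1.** *Suppose the Glauber dynamics of the true model has $\lambda_{m+1}\le1-\gamma$, and let $\Lambda=\log(2\beta N/(\gamma\varepsilon))$. A generator with expected total variation error $\varepsilon$ can be learned in time polynomial in $N,m,1/\gamma,1/\varepsilon$ and $\log\beta$, from*

$$O\Big(\frac{N^2\Lambda+m}{\varepsilon^2}+\frac{N^3\Lambda}{\gamma\varepsilon}\Big)\quad\text{samples.}$$

For $m\le N^2$ and $\varepsilon\le\gamma/N$, this is within a logarithm of $N^2/\varepsilon^2$, the minimax rate for Ising models without computational constraints (Devroye et al., 2020).

Koehler et al. (2024) establish a higher-order gap for approximately low-rank Ising models, and learn them from a number of samples proportional to $\varepsilon^{-4}$. Their gap does not depend on $\varepsilon$. For bounded parameters, Corollary 4.1 therefore improves this dependence to $\varepsilon^{-2}\log(1/\varepsilon)$.

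### 4.2 Tilting a Multimodal Base Model

Let $\nu$ be an unknown mixture of $m$ fully supported product measures on $\{\pm1\}^N$, accessed through its Glauber moves. Consider

$$p_{J,a}(x)\propto\nu(x)\exp\big(\tfrac12x^\top Jx+a^\top x\big),\qquad0\preceq J\preceq\tfrac12I,\quad\|a\|_\infty\le\beta.$$

Each $p_{J,a}$ is a mixture of $m$ Ising models whose Glauber dynamics have gap at least $1/(2N)$ (Eldan et al., 2022). A mixture of $m$ measures with gap $\gamma$ has $\lambda_{m+1}\le1-\gamma$ (Koehler et al., 2024). Theorem 3.4(b) therefore applies with $k=N^2$. It gives $\widetilde O((N^2+m)/\varepsilon^2)$ samples at every accuracy, although the chain may take exponentially long to move between components.

## 5 Discussion

**Limitations.** We treat well-specified exponential families on finite spaces. The output is a generator, and the individual measures $p_{\theta_t}$ may weight the modes incorrectly. Computing the means takes polynomial time but would be expensive in practice. The lower bound concerns black-box access, and does not rule out better algorithms for particular families such as Ising models.

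**Conclusion and Future Directions.** For query-efficient learners, slow mixing of the data distribution costs an additional $\widetilde\Theta(dk/\varepsilon)$ samples. If the same mixing bound holds on the whole parameter set, longer runs cost only computation. It would be interesting to obtain these rates with a first-order update, and to extend them to Langevin dynamics and latent-variable models.

# Appendix

Appendix A reviews earlier work and the origins of our techniques. Appendix B explains how the means are computed. Appendix C contains the proofs.

## A Related Work

**Local Fitting and Data-Based Initialisation.** The closest work is Koehler et al. (2024), which builds on Koehler and Vuong (2024). See also Huang et al. (2025). The spectral view of data-based initialisation is theirs, as are the term $m/\varepsilon^2$ and the observation that it is necessary. Our contribution concerns the cost of learning the chain. Daskalakis et al. (2025) give refined total variation bounds for pseudolikelihood in Ising models under operator-norm or width conditions. For those classes, such bounds can be better than ours at moderate accuracy. Table 1 compares the general guarantees.

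| Method | Mixing assumed for | Samples, up to logarithms |
|---|---|---|
| Perturbation bound, given one-step error $d/n$ | $\theta^*$ | $(dk+m)/\varepsilon^2$ |
| Theorems 3.4(a) and 3.5 | $\theta^*$ | $(d+m)/\varepsilon^2+dk/\varepsilon$ |
| Theorem 3.4(b) | all $\theta\in\Theta$ | $(d+m)/\varepsilon^2$ |

*Table 1: Sample complexity of learning to sample with at most $m$ modes at time $k$.*

**Contrastive Training.** Comparing a data point with the end of a chain started from it is the idea of contrastive divergence (Hinton, 2002). Jiang et al. (2018) and Glaser et al. (2024) analyse it under strong convexity and a spectral condition that is uniform in $\theta$. Logistic losses on pairs appear in Ceylan and Gutmann (2018), and the time-reversal interpretation is due to Yair and Michaeli (2021).

**Centre-of-Gravity Methods.** Our update softens the centre-of-gravity method (Grünbaum, 1960; Bertsimas and Vempala, 2004). Playing the mean of exponential weights is due to Hazan et al. (2007), and our volume argument follows Blum and Kalai (1999). Paes Leme et al. (2022) use centroids of log-concave densities in contextual search. An analysis based on exp-concavity would need an exponent of size $e^{-\Omega(B)}$ in the definition of $h$. Lemma 3.2 permits the constant $1/5$.

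**Other Techniques.** The stopping argument in Lemma C.2 is in the style of classical Hellinger-process bounds (Jacod and Shiryaev, 2003). Hiding a key in rare examples goes back to Decatur et al. (1999). Our hard graphs resemble the glued trees of Childs et al. (2003).

## B Implementation Details

We work in the real-arithmetic model. Suppose that $\Theta$ has a membership oracle, contains a known ball of radius $r_0$, and lies in a ball of radius $r_1$. Up to a constant, the log-density of $\rho_t$ is $\sum_{s<t}\log h(z_s(\theta))$. This function is concave, varies by at most $nB$ on $\Theta$, and can be evaluated in $O(nd)$ operations. We can therefore sample $\rho_t$ to total variation error $\zeta$ in time polynomial in $n$, $d$ and $\log(Br_1/(r_0\zeta))$ (Lovász and Vempala, 2006, 2007).

Let $\theta_t$ be the average of $M=\lceil2dn^3/\delta\rceil$ independent draws, with $\zeta=\delta/(2nM)$. It lies in $\Theta$ by convexity. For exact draws, the squared norm in (5) has mean $d/M$. By Markov's inequality and a union bound, (5) holds in all rounds with probability at least $1-\delta$.

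Couple this run with one that substitutes the exact mean whenever (5) fails. Theorem 3.4 applies to the latter, so the implementation adds at most $\delta$ to the expected error. We take $\delta=\varepsilon/2$.

## C Proofs

Throughout, $\mathcal F_t$ denotes everything determined before $X_t$ is read, including $\theta_t$.

### C.1 Proof of Proposition 3.1

Let $f=\sqrt{p_*/p_\theta}$. By reversibility, $F_\theta(y,x)=f(y)^2p_\theta(x)P_\theta^k(x,y)$. Hence

$$\sqrt{F_\theta(x,y)F_\theta(y,x)}=p_\theta(x)P_\theta^k(x,y)f(x)f(y)=F_\theta(x,y)\frac{f(y)}{f(x)}.$$

Summing over $x$ and $y$ gives

$$1-\Delta_k(\theta)=\langle f,P_\theta^kf\rangle_{p_\theta}=\mathbb E\big[f(Y)/f(X)\big].\tag{7}$$

The identity follows because $f(x)\propto e^{\langle\theta^*-\theta,\phi(x)\rangle/2}$. The eigenvalues of $P_\theta$ lie in $[0,1]$, so the middle expression is non-increasing in $k$. ∎

### C.2 Proof of Lemma 3.2

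**A simpler majorant.** Define $g(z)=e^z$ for $z\le0$ and $g(z)=(1+3z)/(1+2z)$ for $z>0$. We claim that $h(z)\le g(z/10)$.

For $z\le0$ this follows from $1+e^{-z}\ge2e^{-z/2}$. Both sides equal $1$ at zero, and for $z>0$,

$$5\frac{\mathrm d}{\mathrm dz}\log h(z)=\frac1{1+e^z}\le\frac1{2+z+0.12z^2}=5\frac{\mathrm d}{\mathrm dz}\log g(z/10).$$

**The centred case.** We show that $\mathbb Eg(Z)\le1$ for every centred log-concave $Z$. Applying this to $Z/10$ then gives $\mathbb Eh(Z)\le1$.

Let $G$ be the distribution function of $Z$, which is log-concave. Put $p_-=G(0)$, $p_+=1-p_-$ and $a=\mathbb EZ_+=\mathbb EZ_->0$. Since $G(Z)$ is uniform, Jensen's inequality gives $\log p_-\ge\mathbb E\log G(Z)=-1$. Hence $p_+\le2p_-$. By concavity of $z/(1+2z)$ on $[0,\infty)$,

$$\mathbb E[g(Z)-1;\,Z>0]\le\frac{a}{1+2a/p_+}\le\frac{a}{1+a/p_-}.\tag{8}$$

On $[0,\infty)$, compare $G(-y)$ with $G_0(y)=p_-e^{-p_-y/a}$. They agree at $0$, and both have integral $a$. Their log-ratio is concave, so there is $y_0\in[0,\infty]$ such that $G(-y)-G_0(y)$ is non-negative before $y_0$ and non-positive after it. Thus

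$$\int_0^\infty(e^{-y}-e^{-y_0})\big(G(-y)-G_0(y)\big)\,\mathrm dy\ge0.$$

It follows that

$$\mathbb E[1-g(Z);\,Z\le0]=\int_0^\infty e^{-y}G(-y)\,\mathrm dy\ge\int_0^\infty e^{-y}G_0(y)\,\mathrm dy=\frac{a}{1+a/p_-}.$$

Together with (8), this gives $\mathbb Eg(Z)\le1$.

**Shifting the mean.** A log-concave density on $\mathbb R$ with variance $v^2$ is bounded by $1/v$ (Lovász and Vempala, 2007, Lemma 5.5). Also $h'\ge0$ and $\int h'=2^{1/5}\le2$. The map $s\mapsto\mathbb Eh(Z-\mathbb EZ+s)$ is therefore $(2/v)$-Lipschitz, and it is at most $1$ at $s=0$. Taking $s=\mathbb EZ$ finishes the proof. ∎

### C.3 Proof of Theorem 3.3

Let $V_t=\int\prod_{s\le t}h(z_s(\theta))\,\rho_1(\mathrm d\theta)$, so that $V_0=1$ and $V_t/V_{t-1}=\int h(z_t)\,\mathrm d\rho_t$.

The measure $\rho_t$ is log-concave. Under it, the affine function $z_t$ either vanishes identically or has a log-concave density. In the second case, (5) shows that its mean is within $1/n$ standard deviations of zero, whatever the values of $X_t$ and $Y_t$. Lemma 3.2 gives $V_t\le(1+2/n)V_{t-1}$, and hence $V_n\le e^2$.

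Next let $\psi=5\log h$, which is $1$-Lipschitz, and let $\alpha=d/(d+nB)$. The set $(1-\alpha)\theta^*+\alpha\Theta\subseteq\Theta$ has $\rho_1$-measure $\alpha^d$. On this set, $|z_t(\theta)-z_t(\theta^*)|\le\alpha B/2$. Therefore

$$e^2\ge V_n\ge\alpha^d\exp\Big(\frac15\sum_t\psi(z_t(\theta^*))-\frac{\alpha nB}{10}\Big).$$

Since $\alpha nB\le d$, this rearranges to $\sum_t\psi(z_t(\theta^*))\le R_n/2$.

Finally, $\psi(z)\ge1-e^{-\psi(z)}=\frac12(1-e^{-z})$. Proposition 3.1 then gives

$$\mathbb E[\psi(z_t(\theta^*))\mid\mathcal F_t]\ge\tfrac12\Delta_k(\theta_t).$$

Summing over $t$ and taking expectations proves the theorem. ∎

### C.4 Proof of Theorem 3.4

We need two auxiliary results. The first reduces the problem to finding a well-spread part of $F_\theta$ that carries most of its mass.

**Lemma C.1.** *Suppose that for each $\theta\in\Theta$ we have $S_\theta:\mathcal X^2\to[0,\infty)$ with*

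$$S_\theta(x,y)\le\min\{F_\theta(x,y),F_\theta(y,x)\},\qquad\sum_{x,y}\frac{S_\theta(x,y)^2}{p_*(x)p_*(y)}\le M.$$

*Write $|S_\theta|=\sum_{x,y}S_\theta(x,y)$. Then*

$$\mathbb E\,\mathrm{TV}(\hat p,p_*)\le\frac1n\sum_t\mathbb E\big[1-|S_{\theta_t}|\big]+\frac12\sqrt{\frac Mn}.$$

*Proof.* Let $a_t(y)=S_{\theta_t}(X_t,y)/p_*(X_t)$, so that $a_t(y)\le P_{\theta_t}^k(X_t,y)$. Its conditional mean satisfies

$$\bar a_t(y):=\mathbb E[a_t(y)\mid\mathcal F_t]=\sum_xS_{\theta_t}(x,y)\le\sum_xF_{\theta_t}(y,x)=p_*(y).$$

Put $D=\frac1n\sum_t(\bar a_t-a_t)$. Then $p_*-\hat p\le\frac1n\sum_t(p_*-\bar a_t)+D$, and the first term on the right is non-negative. Hence

$$\mathrm{TV}(\hat p,p_*)=\sum_y\big(p_*(y)-\hat p(y)\big)_+\le\frac1n\sum_t\big(1-|S_{\theta_t}|\big)+\sum_yD(y)_+.$$

Each $D(y)$ is an average of martingale differences. Thus $\mathbb ED(y)_+=\frac12\mathbb E|D(y)|$ and $\mathbb ED(y)^2\le n^{-2}\sum_t\mathbb Ea_t(y)^2$. By Cauchy–Schwarz,

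$$\Big(\sum_y\mathbb E|D(y)|\Big)^2\le\sum_y\frac{\mathbb ED(y)^2}{p_*(y)}\le\frac1{n^2}\sum_t\mathbb E\sum_{x,y}\frac{S_{\theta_t}(x,y)^2}{p_*(x)p_*(y)}\le\frac Mn.\qquad∎$$

The second result compares $F_\theta$ with the symmetric law $F_*=F_{\theta^*}$, up to a constant factor.

**Lemma C.2.** *For every $\theta\in\Theta$,*

$$\sum_{x,y}\big(F_\theta(x,y)-4F_*(x,y)\big)_+\le16k\,\Delta_1(\theta).$$

*Proof.* **One step.** Define

$$\eta(x)=1-\sum_y\sqrt{P_\theta(x,y)P_*(x,y)},\qquad b_u=\sum_y\sqrt{p_\theta(y\mid u)\,p_*(y\mid u)}\in[0,1].$$

By (1) and Cauchy–Schwarz, $0\le\eta(x)\le\sum_u\kappa(u\mid x)(1-b_u)$.

For $f=\sqrt{p_*/p_\theta}$, Bayes' rule gives $p_\theta(u)\mathbb E_\theta[f\mid u]^2=p_*(u)b_u^2$. Here we use that $\kappa$ does not depend on $\theta$. Equations (2) and (7) now yield

$$\sum_xp_*(x)\eta(x)\le\sum_up_*(u)(1-b_u)\le\sum_up_*(u)(1-b_u^2)=\Delta_1(\theta).\tag{9}$$

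**Paths.** Let $\mathbb P$ and $\mathbb Q$ be the laws of a path $(\xi_0,\dots,\xi_k)$ with $\xi_0\sim p_*$ and transitions $P_*$ and $P_\theta$ respectively. The two kernels have the same support. In the rest of this proof, expectations are under $\mathbb P$. Set

$$A_j=\prod_{i=1}^j\sqrt{\frac{P_\theta(\xi_{i-1},\xi_i)}{P_*(\xi_{i-1},\xi_i)}},\qquad\tau=\inf\{j:A_j>2\},\qquad A=A_{\tau\wedge k}.$$

The process $A_j^2$ is the likelihood-ratio martingale, so $\mathbb EA^2=1$. The conditional mean of $A_j$ given the past is $A_{j-1}(1-\eta(\xi_{j-1}))$. On $\{\tau\ge j\}$ we have $A_{j-1}\le2$, and each $\xi_{j-1}$ has law $p_*$. By (9),

$$1-\mathbb EA=\sum_{j=1}^k\mathbb E\big[\mathbf 1_{\{\tau\ge j\}}A_{j-1}\eta(\xi_{j-1})\big]\le2k\Delta_1(\theta).$$

Thus $\mathbb E(A-1)^2=2(1-\mathbb EA)\le4k\Delta_1(\theta)$. On $\{\tau\le k\}$ we have $A>2$, and so $A^2\le4(A-1)^2$. Consequently,

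$$\mathbb Q(\tau\le k)=\mathbb E[A^2;\,\tau\le k]\le16k\Delta_1(\theta).$$

Each path with $\tau>k$ has $\mathbb Q$-probability at most four times its $\mathbb P$-probability. Therefore

$$F_\theta(x,y)\le4F_*(x,y)+\mathbb Q(\xi_0=x,\ \xi_k=y,\ \tau\le k),$$

and summing the excess over $x$ and $y$ proves the lemma. ∎

*Proof of Theorem 3.4.* For part (b), take $S_\theta(x,y)=\min\{F_\theta(x,y),F_\theta(y,x)\}$. Then

$$\sum_{x,y}\frac{S_\theta(x,y)^2}{p_*(x)p_*(y)}\le\sum_{x,y}P_\theta^k(x,y)P_\theta^k(y,x)=\operatorname{tr}P_\theta^{2k}\le m.$$

The deficit $1-|S_\theta|$ is the total variation distance between $F_\theta$ and its reversal. By the usual comparison with the Hellinger distance, it is at most $\sqrt{2\Delta_k(\theta)}$.

For part (a), take $S_\theta(x,y)=\min\{F_\theta(x,y),F_\theta(y,x),4F_*(x,y)\}$. Since $F_*$ is symmetric, $S_\theta(x,y)^2\le16F_*(x,y)F_*(y,x)$. We may therefore take $M=16\operatorname{tr}P_*^{2k}\le16m$. By Lemma C.2 and the inequality $\Delta_1\le\Delta_k$,

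$$1-|S_\theta|\le\sqrt{2\Delta_k(\theta)}+16k\Delta_k(\theta).$$

In both cases, Lemma C.1, Jensen's inequality and Theorem 3.3 give the stated bound. ∎

### C.5 Proof of Theorem 3.5

It suffices to prove each of the three terms separately.

**The statistical terms.** We use a standard consequence of Assouad's lemma (see Devroye and Lugosi, 2001, Chapter 15). For $s\ge2$ and $\varepsilon$ below an absolute constant, estimating a distribution on $s$ points to expected total variation error $\varepsilon$ needs $\Omega(s/\varepsilon^2)$ samples. This holds even when all masses lie in $[1/(2s),2/s]$.

For the term $d/\varepsilon^2$, take $\mathcal X=[d]$, $\nu\equiv1$, $\phi(x)=e_x$, $\Theta=[-1,1]^d$ and a constant channel. Then $\operatorname{tr}P_*^{2k}=1$.

For the term $m/\varepsilon^2$, take $\mathcal X=[m]$, $\nu=p_*$, $\phi\equiv0$ and $u=x$. Then $P_\theta=I$ and $\operatorname{tr}P_*^{2k}=m$.

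In both cases the answers to queries do not depend on $p_*$, so the standard bound applies.

It remains to prove the last term. We may assume $k\ge576\ell^3$, since otherwise that term is $O(d/\varepsilon^2)$. Suppose that

$$\varepsilon\le\frac1{16},\qquad n\le\frac{dk}{2\cdot10^4\,\ell^4\varepsilon}.\tag{10}$$

We will exhibit an instance on which the expected error exceeds $\varepsilon$.

**The graph.** Let $b=\lfloor d/\ell\rfloor\ge d/(2\ell)$. For each *class* $j\in[b]$, draw an independent uniform *key* $s_j\in\{\pm1\}^\ell$. Each class has $k$ *gadgets*.

A gadget consists of two complete binary trees of depth $\ell$, with vertices indexed by words in $\{\pm1\}$ of length at most $\ell$. We call one root the *hub* and the other the *centre*. In a gadget of class $j$, the two leaves with word $s_j$ are called *secret*, and they are joined by an edge.

Give every edge inside a gadget the rate $Q=1/3$. Join every pair of hubs by an edge of rate $Q=1/(3bk)$. The rates at each vertex sum to at most $1$.

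The channel $\kappa$ outputs each incident edge with probability equal to its rate, and otherwise outputs the current vertex. For $x\ne y$, this gives

$$P_\theta(x,y)=Q(x,y)\frac{p_\theta(y)}{p_\theta(x)+p_\theta(y)}.$$

**The exponential family.** Assign a separate block of $\ell$ coordinates to each class. Let $L=\frac12\log\ell$ and $\Theta=[-L,L]^d$. Let $\theta^*$ equal $Ls_j$ on block $j$, and zero on unused coordinates.

Consider a non-root vertex of class $j$ whose word $v$ has length $i$. Its feature vector holds $v$ in the first $i$ coordinates of block $j$ and is zero elsewhere. Its base weight is $e^{-Li}$. Roots have feature vector zero. We may take $B=2\ell\log\ell\le\ell^2$.

Write $w=\nu e^{\langle\theta^*,\phi\rangle}$ for the true unnormalised weights. A non-root vertex whose word disagrees with its key in $r$ places has $w=\ell^{-r}$. The non-root vertices of one tree therefore have total weight

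$$\sigma=\sum_{i=1}^\ell(1+1/\ell)^i\le3\ell.$$

Similarly, the subtree rooted at a non-root vertex $x$ has weight at most $3\ell\,w(x)$.

Give each centre the base weight $W$ and each hub the base weight $H$, where

$$W=\frac{k}{96\ell^2}\ge6\ell,\qquad T=\frac{W}{4\varepsilon},\qquad H=T-W-2\sigma\ge\frac T2.$$

Every gadget then has weight $T$, and the centres together have probability $4\varepsilon$. None of $\mathcal X$, $\nu$, $\phi$ or the normalising constant $bkT$ depends on the keys.

**The true chain mixes.** Define the conductance of an edge $e=\{x,y\}$ by

$$C_e=Q(x,y)\frac{w(x)w(y)}{w(x)+w(y)}.$$

Each gadget is a tree, which we root at its hub. For an edge $e$ of the gadget, let $w_e$ be the weight that $e$ separates from the hub. There are two cases.

- If $e$ lies on the path from the hub to the centre, both endpoints have weight at least $1$. Then $C_e\ge1/6$ and $w_e\le W+2\sigma\le2W$.
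- Otherwise $e$ cuts off the subtree rooted at some non-root vertex $x$, whose parent is at least as heavy as $x$. Then $C_e\ge w(x)/6$ and $w_e\le3\ell\,w(x)$.

In both cases $w_e\le12WC_e$.

Fix a function $f$. Let $D_g$ be the sum of $C_e(f(x)-f(y))^2$ over the edges of gadget $g$, and let $D_0$ be the same sum over edges between hubs. Every vertex of $g$ is within distance $3\ell+1\le4\ell$ of its hub $o_g$. Cauchy–Schwarz along paths gives

$$\sum_{x\in g}w(x)\big(f(x)-f(o_g)\big)^2\le48\ell W\,D_g.$$

If $\bar f$ is the average of $f$ over the hubs, then $D_0=\frac H6\sum_g(f(o_g)-\bar f)^2$. Hence

$$\sum_xw(x)\big(f(x)-\bar f\big)^2\le96\ell W\sum_gD_g+\frac{12T}{H}D_0\le96\ell W\Big(D_0+\sum_gD_g\Big).$$

This Poincaré inequality shows that the spectral gap of $P_*$ is at least $1/(96\ell W)=\ell/k$. Since $|\mathcal X|\le4dk\,2^\ell\le4^\ell$, we obtain

$$\operatorname{tr}P_*^{2k}\le1+4^\ell e^{-2\ell}\le2\le m.$$

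**Most keys stay hidden.** Call a class *exposed* if the data contain one of its non-root vertices. By (10), a given class is exposed with probability at most

$$\frac{2\sigma n}{bT}\le\frac{2304\,\varepsilon\ell^3n}{bk}\le\frac14.$$

A given centre appears in the data with probability at most $4\varepsilon n/(bk)\le1/4$. Let $U$ be the set of centres that belong to unexposed classes and do not appear in the data. Each centre lies in $U$ with probability at least $1/2$, so

$$\mathbb E\,p_*(U)\ge2\varepsilon.\tag{11}$$

**The generator misses $U$.** Consider training followed by one draw, and fix a class $j$. Condition on the other keys, on the learner's randomness, and on a data set in which $j$ is unexposed. The probability of such a data set does not depend on $s_j$, so $s_j$ remains uniform.

Until a secret leaf of class $j$ is queried, the answers agree with those for the graph in which the joining edges of class $j$ are deleted. The run on that graph is independent of $s_j$, and its first $q$ queries involve at most $q$ leaves. A secret leaf of class $j$ is therefore queried with probability at most $q2^{-\ell}$.

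Now take a centre in $U$. Its binary tree contains no data point, and is attached to the rest of the graph only by the edge between secret leaves. A local learner can output this centre only after querying a secret leaf of its class. A union bound over classes gives

$$\mathbb E\,\hat p(U)\le bq\,2^{-\ell}\le\varepsilon/2.$$

Combining this with (11),

$$\mathbb E\,\mathrm{TV}(\hat p,p_*)\ge\mathbb E\big[p_*(U)-\hat p(U)\big]\ge\tfrac32\varepsilon.$$

This is an average over the keys, so some fixed choice of keys has expected error greater than $\varepsilon$. The bound on $n$ in (10) must therefore fail, which proves the last term. ∎
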